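# The Size of the Computing Tree of Fuzzy Discrete Event Systems: A Probabilistic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiu [3] tests the controllability of a fuzzy discrete event system (DES) modeled by max-min automata by listing its reachable fuzzy states in a computing tree. With $n$ crisp states, this list can have $n!$ entries. We ask how long it is for a random automaton, with a fixed number $k\ge2$ of events whose entries are independent and uniform on $[0,1]$. With probability tending to one: (i) if the initial state is a 0-1 vector with $\lceil n^\beta\rceil$ ones, $0<\beta\le1$, then at any given depth between $n^{1/3}$ and a fixed power of $n$, the number of fuzzy states needed to account for half of the strings is $\exp(n^{\min\{\beta,1/3\}+o(1)})$; (ii) from every initial fuzzy state, all strings together reach at most $\exp(n^{1/2+o(1)})$ fuzzy states; (iii) a specification generated by such an automaton can be tested for controllability against every max-min plant of polynomial size in $\exp(n^{1/2+o(1)})$ steps. The exponent in (i) is exact. The best exponent in (ii) lies between $1/3$ and $1/2$ and is left open.

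## I. Introduction

Supervisory control of discrete event systems (DESs) began with Ramadge and Wonham [1]. Lin and Ying [2] introduced fuzzy DESs, whose states are vectors and whose events are matrices over $[0,1]$, to describe vague conditions such as the health of a patient. Controllability theorems for fuzzy DESs were obtained by Qiu [3] and by Cao and Ying [4].

For max-min automata, Qiu also showed how to test his controllability condition. A *computing tree* lists the reachable fuzzy states, and the condition is checked at each of them. The method was later extended to observability [5]. Its cost depends on the number of distinct fuzzy states. With $n$ crisp states and $k$ events there are at most $(kn^2+n)^n$ of them, which is the standard bound in the determinization of fuzzy automata [6]. Yet the examples in [3] have at most a dozen states or state pairs. It is therefore natural to ask how many fuzzy states a *typical* max-min automaton has.

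We know of no earlier answer. The closest work concerns crisp random automata. Their determinization has been studied experimentally as a function of the transition density [7,8]. Baburin and Cotterell [9] proved a polynomial upper bound for dense automata. Carayol, Duchon, Koechlin and Nicaud [10] proved that one transition added to a random deterministic automaton makes the expected state complexity superpolynomial. They also mention critical random digraphs as another natural model.

A fuzzy state records all its cuts at once, and the cuts of a random max-min automaton run through all densities. We therefore need estimates that hold simultaneously at every density, including those that approach the critical one as $n$ grows. Moreover, a long string uses the same few matrices repeatedly, so its steps are not independent. We show that, nevertheless, the image of a fuzzy state under a long string is determined by few of its coordinates. We then prove a matching lower bound for typical strings.

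Section II describes the model and gives estimates on walks. Section III states and proves the two main theorems: an exact exponent for typical strings, and an upper bound for all strings. Section IV applies them to supervisory control. Section V summarizes the results and the remaining questions.

## II. Random Max-Min Automata

### *A. The Model*

Let $V=\{1,\dots,n\}$ be the set of crisp states, and let $\Sigma$ be a set of $k\ge2$ events, also called letters. A max-min automaton $\tilde G$ consists of an initial fuzzy state $\tilde q_0\in[0,1]^n$ and a matrix $A_\sigma\in[0,1]^{n\times n}$ for each $\sigma\in\Sigma$. For a string $w$, let $A_w$ be the max-min product of its matrices, and write

$$(x\odot w)_j=\max_i\min\{x_i,A_w(i,j)\}.$$

The generated language is ${\cal L}_{\tilde G}(w)=\max_j(\tilde q_0\odot w)_j$. The computing tree labels its vertex $w$ with $\tilde q_0\odot w$. We count distinct labels, which amounts to expanding each fuzzy state only once.

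*Definition 1.* Let $N$ be the number of fuzzy states reachable from $\tilde q_0$. For $0<\gamma<1$, let $N_\gamma(t)$ be the least size of a set that contains $\tilde q_0\odot u$ for at least $\gamma k^t$ strings $u$ of length $t$.

*Example 1.* Let two events be permutation matrices that generate the symmetric group, and let $\tilde q_0$ have distinct entries. Then $N\ge n!$.

*Definition 2.* The automaton is *random* if its $kn^2$ matrix entries are independent and uniform on $[0,1]$.

Throughout, $k$ is fixed and $n$ is large. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Implied constants may depend on fixed parameters, but never on a string.

### *B. Open Walks and Paths*

An *edge* is a triple $(i,\sigma,j)$, with tail $i$ and head $j$. It is *$c$-open* if $A_\sigma(i,j)\ge1-c/n$, and we call $c$ a *level*. For $0\le c\le n$, edges are $c$-open independently with probability $c/n$.

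A *$w$-walk* is a walk whose edges spell $w$. It is a *path* if its vertices are distinct. Thus $A_w(i,j)\ge1-c/n$ if and only if a $c$-open $w$-walk leads from $i$ to $j$. When $w=\sigma_1\sigma_2\cdots$ is fixed, a walk *starting at time $\tau$* reads $\sigma_{\tau+1}\sigma_{\tau+2}\cdots$. Reversing all edges and strings preserves the model, so each statement below has a mirror image.

Let $\Lambda(w)$ be the least $\Lambda\ge1$ such that no string of length $\Lambda$ occurs at two different positions of $w$. For nonempty $w$ we have $\Lambda(w)\le|w|$. Call $w$ *generic* if $\Lambda(w)\le\lceil\ln^2n\rceil$. Among the strings of a given length at most $n$, the fraction that are not generic is at most $n^2k^{-\ln^2n}=o(1)$.

*Lemma 1.* Let $\ell\ge2$ and $c\le e^{1/\ell}$. If $|w|=\ell$, a given vertex starts a $c$-open $w$-path with probability at most $22/\ell$. If $|w|=2\ell$, it is the middle vertex of such a path with probability at most $(22/\ell)^2$.

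*Proof:* We use McDiarmid's comparison argument [11]. Unfold all $w$-walks from the vertex into an $n$-ary tree. For the second claim, use one forward and one backward tree. An edge may have many copies, but a path uses at most one of them.

Take the edges one at a time, and replace the common state of the copies by independent states. Given everything else, either an open path already exists, or it exists exactly when some member of a certain set of copies is open. So the replacement cannot decrease the probability.

It remains to bound the probability $\pi_\ell$ that a branching process with offspring ${\rm Bin}(n,c/n)$ survives $\ell$ generations. Put $z=c\pi_\tau\le2$. For $n\ge12$,

$$\pi_{\tau+1}=1-(1-z/n)^n\le z-\tfrac{n-1}{2n}z^2+\tfrac16z^3\le z-\tfrac18z^2\le\frac z{1+z/8}.$$

Hence $1/\pi_{\tau+1}\ge1/(c\pi_\tau)+1/8$, which gives $1/\pi_\ell\ge\ell/(8e)$. $\Box$

*Lemma 2.* Let $|w|=\ell\ge2$ and $c\le n$. Let $X,Y,Z\subseteq V$ be disjoint, with $|X|=|Y|=m$. Suppose that $n'=|Z|-\ell\ge n/2$, that $d=cn'/n\ge1$, and that

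$$\Xi=\frac{2\ell}m+\frac{2\ell^2\Lambda(w)}n+\frac n{m^2d^\ell}\le1.$$

Then, except with probability $\exp(-1/(2\Xi))$, a $c$-open $w$-path leads from $X$ to $Y$ with its interior in $Z$.

*Proof:* Janson's inequality [12, Theorem 2.18] bounds the probability that no candidate path is open by $\exp(-E^2/\Delta)$. Here $E$ is the expected number of open candidates. The quantity $\Delta$ is the sum of $\Pr(P,Q\text{ open})$ over ordered pairs sharing an edge, including $P=Q$.

Fix $P$, choose a candidate $Q$ uniformly, and let $f$ be the number of shared edges. It suffices to show that $\mathbb E[(n/c)^f;\,f>0]\le2\Xi$.

The shared edges form vertex-disjoint segments. Each is specified by its length and its positions in $P$ and $Q$. Prescribing a vertex of $Q$ costs a factor of at most $1/n'$ in the interior and $1/m$ at an end. Including the factor $n/c$ for each edge, the segments have the following weights.

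- A segment containing exactly one end has weight at most $1/m$. There are at most $2\ell$ of these.
- An interior segment has weight at most $1/n'\le2/n$. There are at most $\ell^2\Lambda(w)$ of these, since different positions force a length below $\Lambda(w)$.
- The whole path has weight at most $n/(m^2d^\ell)$.

Summing over nonempty sets of segments gives at most $e^\Xi-1\le2\Xi$. $\Box$

*Lemma 3.* Fix a level. Suppose that subgraphs are selected successively, each being the first open member of an ordered list determined by the earlier selections. Given these selections, the probability that the next list has an open member is at most its value when the selected edges are declared open and all other edges keep their original distribution.

*Proof:* Once the selected edges are open, the remaining condition is that certain other subgraphs are not open. This event is decreasing. By Harris's inequality [13], an increasing and a decreasing event are nonpositively correlated under a product measure. $\Box$

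### *C. Levels above the Critical One*

Fix $0<\alpha<1/3$, to be chosen in each application, and put

$$\eta=n^{-\alpha},\qquad c_0=e^\eta,\qquad L=\lceil\eta^{-1}\ln^2n\rceil,\qquad M=\eta n/20.\tag{1}$$

In this subsection, $15L\le|w|\le30L$.

*Lemma 4.* Let $c=e^\rho\in[c_0,n]$. Put $y=1.6\rho$ if $\rho\le3$, and $y=4\rho$ otherwise. Let each vertex of a set $U$ be assigned a time at most $6L$. Let $U^*$ consist of $U$ and all vertices reached by time $7L$ along $c$-open walks that start in $U$ at the assigned times and do not reenter $U$. Then

$$\Pr(|U^*|<M)\le2e^{-y|U|}.$$

The set $U^*$ depends only on edges with heads outside $U$.

*Proof:* Initially the vertices of $U$ are *used* and *waiting*. Repeat the following step while fewer than $M$ vertices are used and some waiting vertex $x$ has time $\tau<7L$. Remove $x$ from the waiting set and expose the edges $(x,\sigma_{\tau+1},x')$ with $x'$ unused. The heads of the $c$-open ones become used and waiting, with time $\tau+1$.

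The number of these heads is binomial with mean $d\ge c(1-\eta/20)\ge e^{0.9\rho}$. We have

$$d(1-e^{-z})\ge e^{\eta/10}z\qquad(0\le z\le y).\tag{2}$$

For $\rho\le3$ this follows from $1-e^{-z}\ge ze^{-z/2}$. For $\rho>3$ it follows from $1-e^{-z}\ge z/(1+z)$ and $e^{0.9\rho}>1.1(1+4\rho)$.

Give a waiting vertex of time $\tau$ the weight $y_\tau=y\min\{1,e^{-\eta(\tau-6L)/10}\}$. Let $\Phi$ be the total weight of the waiting vertices. A binomial variable $\xi$ of mean $d$ satisfies $\mathbb Ee^{-z\xi}\le\exp(-d(1-e^{-z}))$. So, by (2), $e^{-\Phi}$ is a supermartingale, with initial value $e^{-y|U|}$.

If $|U^*|<M$, the process ends with every waiting vertex at time $7L$. Then $e^{-\Phi}\ge\exp(-ny_{7L})\ge1/2$. Markov's inequality completes the proof. $\Box$

A *source* is a pair $(i,c)$ with $i\in V$ and $c_0\le c\le n$. For a set $S$ of sources, let $F_\tau(S)$ be the set of vertices reached at time $\tau$ by a $c$-open walk that starts at $i$ at time 0, for some $(i,c)\in S$. Call $S$ *forward wide* if

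$$|F_0(S)\cup\dots\cup F_{7L}(S)|\ge M.$$

*Backward wide* is the mirror notion, in which $w$ is read from its end.

*Lemma 5.* Let $1\le s\le L$. The following holds except with probability $n^{O(s)}e^{-\Omega(n/L^3)}$. Whenever $S$ is forward wide, $S'$ is backward wide and $|S|,|S'|\le s$, there are $(i,c)\in S$ and $(j,c')\in S'$ such that a $\max\{c,c'\}$-open $w$-walk leads from $i$ to $j$.

*Proof:* Without changing its open edges, a level can be lowered to $c_0$ or to the level at which some edge opens. So $S,S'$ may be specified by vertices and edges, in $n^{O(s)}$ ways. Fix one specification and expose its at most $2s$ edges.

Put $m=\lfloor M/(16L)\rfloor$. Compute $F_0(S),F_1(S),\dots$, and stop at the first layer containing $2m$ vertices that lie in no earlier layer. If $S$ is wide, this happens by time $7L$. The earlier layers contain at most $M$ vertices, and the exploration has exposed only edges with tails in them. Do the same backward from $S'$.

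Choose disjoint $m$-sets $X,Y$ among the new vertices of the two final layers. Let $Z$ be the complement of $X$, $Y$, all earlier layers of both explorations, and the ends of the specifying edges. No edge from $X$ to $Z$, inside $Z$, or from $Z$ to $Y$ has been exposed.

The part of $w$ between the two final layers has length $\ell\in[L,30L]$, and $|Z|-\ell\ge n-3M$. Lemma 2 applies at level $c_0$, with $d\ge e^{\eta/2}$ and $\Xi=O(L^3/n)$. The resulting path from $X$ to $Y$ completes the walk. $\Box$

## III. The Number of Fuzzy States in the Computing Tree

### *A. Main Theorems*

*Theorem 1.* Fix $0<\beta\le1$, $0<\gamma<1$, $C\ge1$ and $\delta>0$, and put $\theta=\min\{\beta,1/3\}$. Let the initial state of a random max-min automaton be a given 0-1 vector with $\lceil n^\beta\rceil$ ones. Let $t=t(n)$ satisfy $n^{1/3}\le t\le n^C$. Then w.h.p.

$$\exp(n^{\theta-\delta})\le N_\gamma(t)\le\exp(n^{\theta+\delta}).$$

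Moreover, w.h.p. $N_\gamma(t)\le\exp(n^{1/3+\delta})$ simultaneously for all initial fuzzy states and all $t$.

*Theorem 2.* Fix $\delta>0$. A random max-min automaton satisfies w.h.p.

$$N\le\exp(n^{1/2+\delta})$$

simultaneously for all initial fuzzy states.

Intuitively, only levels near 1 have a long memory. At these levels, about $n/\ell^2$ walks of length $\ell$ can avoid one another. A fuzzy state is described by these walks and the last $\ell$ events, and $\ell+n/\ell^2$ is least near $\ell=n^{1/3}$. If $\beta<1/3$, the initial state keeps alive only the levels above roughly $1+n^{-\beta}$, which forget after about $n^\beta$ events.

### *B. Upper Bounds*

*Definition 3.* A *ladder* for $w$ consists of levels $\lambda_1\le\dots\le\lambda_r$ in $[0,n]$ and $\lambda_a$-open $w$-walks from $i_a$ to $j_a$, such that for $b<a$ no $\lambda_a$-open $w$-walk leads from $i_b$ to $j_a$.

In particular, two walks of a ladder never occupy the same vertex at the same time.

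*Lemma 6.* For every fuzzy state $x$ and nonempty string $w$, there is $I\subseteq V$ with the following properties.

(i) $x\odot w=x_I\odot w$, where $x_I$ agrees with $x$ on $I$ and is zero elsewhere.

(ii) The string $w$ has a ladder of $|I|$ walks, all of level at least $n(1-\max_ix_i)$.

*Proof:* Take a minimal $I$ satisfying (i). Each $i\in I$ has a coordinate $j$ at which $\zeta=\min\{x_i,A_w(i,j)\}$ strictly exceeds the terms of all other members of $I$. Number these triples $(i_a,j_a,\zeta_a)$ so that $\zeta_1\ge\zeta_2\ge\cdots$.

For $b<a$ we have $x_{i_b}\ge\zeta_b\ge\zeta_a$, and therefore $A_w(i_b,j_a)<\zeta_a\le A_w(i_a,j_a)$. Put $\lambda_a=n(1-\zeta_a)$. $\Box$

For a fixed $\tilde q_0$, the entries of reachable states take at most $kn^2+n$ values. Hence reachable states $x$ give only $n^{O(r)}$ vectors $x_I$ with $|I|\le r$. It remains to bound the size of ladders.

*Proposition 1.* With the parameters (1), let $|w|=15L$, $1\le s\le L$ and $B\ge1$. Put

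$$\mu=sL+(s^2+\Lambda(w))L^4/n.$$

Except with probability $O(B^{-s}\ln n)+n^{O(s)}e^{-\Omega(n/L^3)}$, every ladder for $w$ has

(i) $O(B\mu\ln n)$ walks of level above $c_0$, and

(ii) $O(B(\mu+\eta^2n))$ walks of level at most $c_0$.

*Proof:* We count sequences of edge-disjoint witnesses, a familiar device for upper tails [14].

*Step 1: Witnesses.* A *return* of a walk is a step along an edge not used before to a vertex visited before. A walk with at most one return is a path up to that return. It then goes round the resulting cycle, and if it leaves the cycle it visits only new vertices.

Let $\ell\le L$, and let $U\subseteq V$ with $|U|\le6sL$. A *witness over $U$* is a walk, with a specified starting time, that lies in the time interval $[0,6\ell]$ and has one of four forms.

(a) It is a path of length $\ell$ that avoids $U$ and starts at time $0$, $2\ell$, $3\ell$ or $5\ell$.

(b) It is a simple cycle of length at most $\ell$ that avoids $U$ and starts at time $\ell$ or $4\ell$.

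(c) It avoids $U$, starts at time $0$ or $3\ell$, has length at most $3\ell$, and ends with its second return.

(d) It starts in $U$, visits one or more distinct vertices outside $U$, and then steps to $U$ or to one of those vertices.

Every $w$-walk that is outside $U$ at time $3\ell$ contains a witness. Suppose first that it avoids $U$ during $[0,3\ell]$. Two returns in this interval give (c). Otherwise, we get (a) if there is no return by time $\ell$, or if the walk leaves its cycle by time $2\ell$. The remaining case gives (b). The interval $[3\ell,6\ell]$ is treated in the same way. If the walk meets $U$ in both intervals, its last visit to $U$ before time $3\ell$ starts a witness (d).

Let a witness have $v$ distinct vertices outside $U$ and $f$ distinct edges. Then $v\le6\ell$, and we have the following counts.

- Form (a) has $f=v-1=\ell$, and there are at most $4n^v$ choices.
- Form (b) has $f=v$, and there are at most $2n^v$ choices for each $v\le\ell$.
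- Forms (c) and (d) have $f=v+1$. They fall into $O((s^2+\Lambda(w))L^4)$ patterns, each realized by at most $n^v$ witnesses.

To verify the last count, note that a pattern (c) is determined by its starting time, the times and targets of its two returns, and the number of steps on the cycle after the first return. These steps repeat earlier letters, so there are fewer than $\Lambda(w)$ of them. A pattern (d) is determined by its starting time, its length, its first vertex and its final target.

A *witness sequence* consists of $s$ witnesses, each over the set $U$ of all vertices of the earlier ones. Its witnesses are edge-disjoint. Given $R\ge12sL$ walks of a ladder, at least $R/2$ of them are outside the current $U$ at time $3\ell$, and they supply different witnesses. So these walks contain at least $(R/2)^s$ witness sequences.

*Step 2: High levels.* Take $\ell=L$. Cover $(c_0,n]$ by $O(\ln n)$ intervals $(c,c']$ with $c=e^\rho\in[c_0,n]$ and $c'=e^{1.1\rho}$. Fix one interval. The number $y$ of Lemma 4 satisfies

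$$c'e^{-y}\le e^{-\eta/2},\qquad (c')^2e^{-y}\le e^2.\tag{3}$$

Let $U$ be the set of all vertices of a witness sequence, each assigned the time at which it first appears in the sequence. Call the sequence *narrow* if it is $c'$-open and $|U^*|<M$, where $U^*$ is taken at level $c$. These two events depend on disjoint sets of edges. By Lemma 4, the sequence is narrow with probability at most $2\prod(c'/n)^fe^{-yv}$, the product being over its witnesses.

By (3), the sum of $(c'/n)^fe^{-yv}$ over all possible next witnesses is at most

$$4ne^{-\eta L/2}+2L+O\big((s^2+\Lambda(w))L^4/n\big)\le C_1\mu,$$

for a constant $C_1\ge6$. So, except with probability $2B^{-s}$, there are fewer than $(C_1B\mu)^s$ narrow sequences.

Put $R=\lceil2C_1B\mu\rceil$. Any $R$ walks of a ladder with levels in $(c,c']$ now contain a witness sequence that is not narrow. It comes from at most $s$ of the walks. Their sources $(i_a,\lambda_a)$ form a forward wide set, because $\lambda_a>c$ implies that they reach all of $U^*$ by time $7L$. The mirror statement holds with the same probability.

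Suppose that a ladder had $2R$ walks with levels in $(c,c']$. The first $R$ would give a forward wide set and the last $R$ a backward wide set. Lemma 5 would give $b<a$ and a $\lambda_a$-open walk from $i_b$ to $j_a$, contrary to Definition 3. Summing over the intervals proves (i).

*Step 3: Low levels.* Take $\ell=2\lfloor1/(2\eta)\rfloor$ and work at level $c_0$. Group the witnesses over $U$ into ordered lists. Those of form (a) with the same starting time and middle vertex make one list, and every other witness makes a list by itself.

By Lemma 1 and $c_0^{6\ell}\le e^6$, the expected number of lists with an open member is at most

$$4n(44/\ell)^2+O(\mu)\le C_2(\mu+\eta^2n)=:\mu',$$

for a constant $C_2\ge6$.

Build witness sequences by choosing at each step a list with an open member, and taking its first open member. By Lemma 3 and induction, the expected number of such sequences is at most $(\mu')^s$. Different walks of a ladder supply different lists. Hence $R\ge2B\mu'$ walks of level at most $c_0$ would give at least $(B\mu')^s$ sequences. This has probability at most $B^{-s}$, which proves (ii). $\Box$

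In the remaining proofs, $\varepsilon>0$ is a constant that is sufficiently small in terms of $\delta$ and, where relevant, $\beta$.

*Proof of Theorem 2:* Take $\alpha=1/4-\varepsilon$, $s=L$ and $B=2k^{15}$. Then $\mu=O(L^2)$ and $n/L^3\ge Ln^\varepsilon$. The exceptional probability in Proposition 1 is $o(k^{-15L})$.

Thus w.h.p. every ladder for every string of length $15L$ has at most $r=O(n^{1/2+2\varepsilon})$ walks. Apply Lemma 6 to the last $15L$ letters of a string, and count shorter strings separately. This gives

$$N\le k^{15L}\big(1+n^{O(r)}\big)\le\exp(n^{1/2+\delta}).\qquad\Box$$

*Proof of the upper bounds in Theorem 1:* Take $s=1$ and $B=n^\varepsilon$. For any fixed $\alpha<1/3$ and generic $w$, we have $\mu=O(L)$, and the exceptional probability in Proposition 1 is $o(1)$. By Markov's inequality, w.h.p. its conclusions hold, with $\mu=O(L)$, for all but a fraction $o(1)$ of the strings of length $15L$.

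First let $\alpha=1/3-\varepsilon$. Ladders for these strings have at most $r=O(n^{1/3+3\varepsilon})$ walks. By Lemma 6, the strings that end in one of them reach at most $k^{15L}n^{O(r)}$ states. If $t<15L$, there are at most $k^{15L}$ strings altogether. This proves the bound $\exp(n^{1/3+\delta})$ for all $\tilde q_0$ and $t$.

Now suppose that $\beta<1/3$. Take $\alpha=\beta+\varepsilon<1/3$ and $\ell=\lfloor1/\eta\rfloor$. A walk of length $\ell$ either is a path or has a first return. So, for a given string of length $\ell$, the probability that a $c_0$-open walk reading it starts in the support of $\tilde q_0$ is at most

$$\lceil n^\beta\rceil\Big(\frac{22}\ell+\sum_{g=1}^\ell g\,n^{g-1}(c_0/n)^g\Big)=O\big(n^\beta(1/\ell+\ell^2/n)\big)=o(1).$$

Note that $t\ge16L$. Hence w.h.p., for all but a fraction $o(1)$ of the strings of length $t$, the state $x$ preceding the last $15L$ letters has $\max_ix_i<1-c_0/n$. The ladder of Lemma 6 then has only levels above $c_0$. By Proposition 1(i), we may take $r=O(n^\varepsilon L\ln n)$, and $k^{15L}n^{O(r)}\le\exp(n^{\beta+\delta})$. $\Box$

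### *C. The Lower Bound*

We show that the fuzzy state determines the last $D$ events of almost every string, where

$$\alpha=\theta-\varepsilon,\qquad D=\lfloor n^{\theta-2\varepsilon}\rfloor.$$

In this subsection, "open" means $c_0$-open. For $|w|=L$, let $J(w)$ be the set of last vertices of open $w$-paths, and let $J^+(w)$ be the set of last vertices of open $w$-walks.

*Lemma 7.* Let $\tilde q_0$ and $t$ be as in the first part of Theorem 1. Let $u$ have length $t$, and let $w$ be its suffix of length $L$. With probability $1-o(1)$, uniformly in $u$,

$$J(w)\subseteq\{j:(\tilde q_0\odot u)_j\ge1-c_0/n\}\subseteq J^+(w).\tag{4}$$

*Proof:* The second inclusion always holds. For the first, cut $u$ into blocks of lengths between $15L$ and $30L$. Each of the following statements fails with probability smaller than every negative power of $n$, even after a union bound over the at most $n^C$ blocks.

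(i) An open path reading the first $L$ letters starts in the support of $\tilde q_0$. Also, at each cut, an open path reads the $2L$ letters centered at the cut. This follows from Lemma 2 with $m=\lfloor n^\theta\rfloor$ and $Z=V\setminus(X\cup Y)$, since then $d\ge e^{\eta/2}$ and $\Xi\le n^{-\varepsilon/2}$.

(ii) Whenever an open path from $i$ reads the first $L$ letters of a block, $\{(i,c_0)\}$ is forward wide for that block. The mirror statement also holds. Indeed, apply Lemma 4 to the vertex set of each possible path. The failure probability for one block is at most $2n^{L+1}(c_0/n)^Le^{-1.6\eta L}=2ne^{-0.6\eta L}$.

(iii) The conclusion of Lemma 5 holds for each block, with $s=1$.

List the first vertex of the initial path in (i), the middle vertices of the paths at the cuts, and any $j\in J(w)$. By (ii) and (iii), consecutive vertices of this list are joined by an open walk reading the intervening block. These walks prove the first inclusion. $\Box$

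*Proposition 2.* W.h.p., $J(w)\not\subseteq J^+(w')$ for all generic strings $w,w'$ of length $L$ that differ in one of their last $D$ letters.

*Proof:* Fix $w,w'$. It suffices to bound the failure probability by $o(k^{-2L})$. Put $\Lambda=\lceil\ln^2n\rceil$, $\ell=\lfloor1/\eta\rfloor$ and $h=\lceil1/\varepsilon\rceil$.

*Step 1: Disjoint paths.* The expected number of families of fewer than $L$ vertex-disjoint open $w$-paths is at most

$$\sum_{i<L}(nc_0^L)^i=\exp(O(L\ln^2n)).$$

For each possible family, apply Lemma 2 to the remaining vertices, with $m=\lfloor n^{2/3}\rfloor$. Here $d\ge c_0(1-4n^{-1/3})\ge1$ and $\Xi=O(n^{-1/3})$. So, except with probability $\exp(-\Omega(n^{1/3}))=o(k^{-2L})$, none of these families is maximal.

In that case there are $L$ vertex-disjoint open $w$-paths. Select the first such family $P_1,\dots,P_L$ in a fixed order.

*Step 2: Probes.* We enlarge a graph $\Gamma$, initially the union of the $P_a$, in rounds. In each round, take the first $P_a$ that shares no vertex with an earlier probe. A *probe* is a walk traced backward from the last vertex of $P_a$, reading $w'$ from its end, until the stopping rule below applies. Its edges are added to $\Gamma$ as they are traversed.

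A step is *old* if its edge is already in $\Gamma$, and *new* otherwise. A *hit* is a new step that arrives at a vertex already in $\Gamma$. A new step that is not a hit can only be followed by a new step. Thus the new steps split into *runs*, each ending at its first hit or at the end of the probe.

The *junctions* are the ends of the paths $P_b$, the ends of the runs so far, and the present position of the probe. Every other vertex of $\Gamma$ has exactly one entering and one leaving edge.

A hit at $x$ is *ordinary* if, on following entering edges backward from $x$ in the graph before the hit, both conditions below hold:

- the first $\Lambda$ vertices, including $x$, are not junctions;
- the $\Lambda$ edges entering them do not spell the next $\Lambda$ letters that the probe must read.

Any other hit is *special*. The probe stops at a special hit, at its $h$th ordinary hit, or after $\ell$ consecutive new steps without a hit, whichever comes first.

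The initial old steps follow $P_a$. There are fewer than $D$ of them, since $w,w'$ differ in their last $D$ letters. After an ordinary hit there are fewer than $\Lambda$ old steps, and their number determines them. So a probe has at most $h$ runs, and its length is at most $D+h(\ell+\Lambda)<L-\Lambda$. Consequently, every $w'$-walk to the last vertex of $P_a$, traced backward, begins with a probe.

A probe meets at most $h+1$ of the paths $P_b$. Therefore, if $J(w)\subseteq J^+(w')$, we can complete $\lfloor L/(h+1)\rfloor$ rounds, selecting the first open probe in each.

*Step 3: The probability of one round.* Throughout these rounds, $\Gamma$ consists of at most $2L$ paths and runs, and has $O(L^2)$ vertices. Its $O(L)$ junctions cut it into $O(L)$ unbranched stretches, each lying in one path or run.

At any step, only $O(L\Lambda)$ vertices would give a special hit. Indeed, $O(L\Lambda)$ vertices violate the first condition. Of the others, at most one per stretch violates the second, because a stretch spells a factor of a generic string.

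Declare the edges selected before this round open, and give each new step the weight $c_0/n$. The runs that end with a hit at one of at most $q$ permitted vertices have total weight at most

$$\sum_{g=1}^\ell n^{g-1}q(c_0/n)^g\le e\ell q/n.$$

Hence the runs ending in an ordinary hit, together with the old steps that follow, have total weight at most $\kappa=O(\ell L^2\Lambda/n)\le n^{-\varepsilon}$. Those ending in a special hit have total weight $O(\ell L\Lambda/n)$.

A final run without a hit is a path of length $\ell$ that uses no earlier edge. By Lemma 1, an open one exists from a given position with probability at most $22/\ell$. So the probability that some probe is open is at most

$$D\sum_{i<h}\kappa^i\Big(\frac{22}\ell+O\Big(\frac{\ell L\Lambda}n\Big)\Big)+D\kappa^h=O(n^{-\varepsilon}).$$

By Lemma 3, all rounds are completed with probability at most $O(n^{-\varepsilon})^{\lfloor L/(h+1)\rfloor}=o(k^{-2L})$. $\Box$

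*Proof of the lower bound in Theorem 1:* Call a string of length $t$ *good* if its suffix of length $L$ is generic and (4) holds. By Lemma 7 and Markov's inequality, w.h.p. all but a fraction $o(1)$ of the strings are good.

If two good strings with suffixes $w,w'$ reach the same fuzzy state, then (4) gives $J(w)\subseteq J^+(w')$. By Proposition 2, their last $D$ letters agree. Each state is therefore reached by at most $k^{t-D}$ good strings, and

$$N_\gamma(t)\ge(\gamma-o(1))k^D\ge\exp(n^{\theta-\delta}).\qquad\Box$$

*Remark 1.* The proofs use only the cuts of the matrices, and hence only the order of their entries. Both theorems therefore hold for independent entries with any common continuous distribution on $[0,1]$. The upper bounds also pass to each cut. In particular, the accessible subset construction of a crisp automaton whose transitions are present independently with probability $p(n)$ has w.h.p. at most $\exp(n^{1/2+\delta})$ states, whatever $p(n)$ is.

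## IV. Application to Supervisory Control

Let $\tilde G$ be a plant, and let a max-min automaton $\tilde H$ generate the prefix closure of a specification. Let $\tilde\Sigma_{uc}(\sigma)$ be the degree to which $\sigma$ is uncontrollable. The fuzzy controllability condition of [3] requires, for all $u$ and $\sigma$, that

$$\min\{{\cal L}_{\tilde H}(u),\tilde\Sigma_{uc}(\sigma),{\cal L}_{\tilde G}(u\sigma)\}\le{\cal L}_{\tilde H}(u\sigma).\tag{5}$$

*Corollary 1.* Fix $\delta>0$, and let $\tilde H$ be random with $n$ crisp states. The following hold w.h.p., for all initial states.

(i) Suppose that $\tilde G$ is also random with $n$ crisp states, with any dependence on $\tilde H$. Then at most $\exp(n^{1/2+\delta})$ pairs of fuzzy states are reachable. The supervisor of [3, Eq. (10)] is realized by a finite-state machine with at most this many states.

(ii) For every max-min plant with $m$ crisp states and every $\tilde\Sigma_{uc}$, condition (5) can be decided in $m^{O(1)}\exp(n^{1/2+\delta})$ steps, counting a comparison of two entries as one step.

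*Proof:* (i) Apply Theorem 2, with $\delta/2$, to each automaton and multiply the bounds. The output of the supervisor after $u$ depends only on $\tilde\Sigma_{uc}$ and the values ${\cal L}_{\tilde G}(u\sigma)$ and ${\cal L}_{\tilde H}(u\sigma)$. These values are determined by the pair of states.

(ii) Condition (5) fails exactly when, for some $u$, $\sigma$ and $\zeta$, its three left-hand terms are at least $\zeta$ and its right-hand side is less than $\zeta$. We may take $\zeta$ among the numbers in the input. For each such $\zeta$, search the graph of pairs consisting of a reachable fuzzy state of $\tilde H$ and one crisp state of $\tilde G$. Use only those initial entries and transitions of $\tilde G$ that are at least $\zeta$. Theorem 2 bounds the size of this graph. $\Box$

## V. Concluding Remarks

We have studied the computing tree of a random max-min automaton with a fixed number of events. The results are as follows: (i) from a 0-1 initial state with $\lceil n^\beta\rceil$ ones, at a given polynomial depth of at least $n^{1/3}$, typical strings occupy $\exp(n^{\min\{\beta,1/3\}+o(1)})$ fuzzy states; (ii) from any initial state, all strings together reach at most $\exp(n^{1/2+o(1)})$ fuzzy states; (iii) the latter bound carries over to the controllability test.

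We have not determined the exponent of the total number $N$. For $\beta\ge1/3$, and in particular for the initial state $[1\ \cdots\ 1]$, our theorems place it between $1/3$ and $1/2$. We conjecture that it is $1/3$. The loss comes from taking $s=L$ in Proposition 1 in order to cover every string. Also, our lower bound counts distinct fuzzy states, some of which may require the same control. The least memory of a supervisor for a random specification remains to be found.
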